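# Covers Count Labels: Active Learning at Channel Capacity for Rectifiable Priors

Claude

*Autonomous unpublished manuscript*

The note *Active Learning with Covers* [Covers 14] treats a hypothesis class as a metric space and lets a cover vote on which examples to query. Its label bound involves a log covering number multiplied by the disagreement coefficient. We ask: **when does the metric alone determine the number of labels, leading constant included?** Classes with the same distances can offer very different queries, so it is not clear that it ever should.

We show that it does when the target is drawn from a *$k$-rectifiable* prior. Such a prior lives on countably many pieces, each bi-Lipschitz to a subset of $\mathbb R^k$, and has a density on each. Suppose the prior and data distribution are known, and labels are flipped independently with a known probability $p<1/2$. Then at any fixed confidence, the optimal number of labels for accuracy $\epsilon\to0$ is

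$$(1+o(1))\,\frac{k\log_2(1/\epsilon)}{1-H_2(p)},$$

where $H_2$ is binary entropy. This is the log covering number divided by the capacity of the noise channel, and arbitrary yes/no questions can do no better. No smoothness, finite VC dimension, or finite disagreement coefficient is needed. The result is asymptotic, averages over the prior, and ignores running time. It can fail without rectifiability, even when all local covering numbers have the same order as in $\mathbb R^k$.

## 1 Definitions

**Data distribution and labels:** The learner receives an unlimited i.i.d. stream of examples from a known distribution $\mathcal D$ on $\mathcal X$, and may request their labels. The label of $x$ is $h^*(x)\in\{-1,+1\}$, flipped independently with known probability $p\in[0,1/2)$. Write $C=1-H_2(p)$.

**Hypothesis class and metric:** The target $h^*$ is drawn from a known prior $\pi$ on a class $\mathcal H$. Let $\rho(h,g)=\Pr_{x\sim\mathcal D}(h(x)\ne g(x))$, and identify hypotheses at distance zero. Then $\operatorname{err}(h)=p+(1-2p)\rho(h,h^*)$.

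As in [Covers 14], $B(h,r)$ is a closed ball, $DIS(V)$ is the set of examples on which $V$ is not unanimous, and $\mathcal N(\epsilon,V)$ is the covering number. The disagreement coefficient of $h$ is $\sup_{r>0}\mathcal D(DIS(B(h,r)))/r$.

**Label complexity:** Let $\Lambda(\epsilon,\delta)$ be the least $n$ such that some learner making at most $n$ queries returns $\hat h$ with $\rho(\hat h,h^*)\le\epsilon$ w.p. $\ge1-\delta$. The probability includes the draw of $h^*$. The matching covering number is

$$\mathcal N_\delta(\epsilon)=\min\{\mathcal N(\epsilon,V):\pi(V)\ge1-\delta\}.$$

**Rectifiable priors:** Fix $k\ge1$, and let $\|\cdot\|$ be the sup norm on $\mathbb R^k$. A *chart* is a compact set $E\subset\mathbb R^k$ with a map $u\mapsto h_u\in\mathcal H$ such that, for some $K<\infty$,

$$\|u-v\|/K\le\rho(h_u,h_v)\le K\|u-v\|\qquad(u,v\in E).$$

The prior is *$k$-rectifiable* if the images of countably many charts carry all its mass, and its pullback to each chart has a Lebesgue density. By [Kirchheim 94], this is the usual notion of a rectifiable measure on a metric space.

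### 1.1 Role of Rectifiability

1. **It is a metric condition.** It depends only on $(\mathcal H,\rho,\pi)$, and survives any bi-Lipschitz change of $\rho$. The constants $K$ need not be uniformly bounded.

2. **It holds for nondegenerate parametric classes.** Let $u$ have a density on an open subset of $\mathbb R^k$, and let $u\mapsto h_u$ be continuous. Suppose that for almost every $u$, the ratio $\rho(h_u,h_v)/\|u-v\|$ stays bounded away from $0$ and $\infty$ as $v\to u$. Then the law of $h_u$ is $k$-rectifiable.

   Indeed, for each integer $\ell$, take the points $u$ at which the ratio lies in $[1/\ell,\ell]$ whenever $0<\|u-v\|\le1/\ell$. Compact subsets of this set with diameter at most $1/\ell$ are charts. Transitions between overlapping charts are bi-Lipschitz, so they preserve null sets.

3. **Examples.** Let $\mathcal D$ have any measurable density bounded above and below on a convex body in $\mathbb R^d$. Item 2 applies to halfspaces whose boundary crosses the interior of the body, with $k=d$. It also applies to polytopes with $f$ facets in the interior, with $k=fd$.

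## 2 Bisection with Covers

### 2.1 Outline and Motivation

Log covering numbers govern learning from arbitrary yes/no questions [Kulkarni, Mitter, Tsitsiklis 93], also in the Bayesian setting [Yang, Hanneke, Carbonell 10]. With labels, capacity is achievable for thresholds on a line [Horstein 63; Burnashev, Zigangirov 74; Ben-Or, Hassidim 08; Gretta, Price 24]. It is also achievable for "sample-rich" classes, where every partition of the class is induced by some example [Naghshvar, Javidi, Chaudhuri 13].[^1]

For general classes, the results we know leave a multiplier. Query-by-committee depends on a lower bound on information gain [Freund, Seung, Shamir, Tishby 97]. The algorithm of [Price, Zhou 23] is competitive with the optimum up to a factor of a log covering number. Closest to our setting, smooth $k$-parameter classes have limiting disagreement coefficient $\mathcal O(k)$ [Friedman 09; Mahalanabis 11]. Standard analyses multiply this by the VC dimension, giving a coefficient of order $k^2$ or more in front of $\log(1/\epsilon)$. We know of no earlier determination of the exact coefficient, even for general smooth classes.

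Our algorithm zooms in on the target's parameter by running $k$ bisections at each scale. Three issues arise.

- **Bisection needs examples that act like thresholds on the parameter.** Lemma 3 shows that the metric forces them to exist. The method is that of [Cheeger, Kleiner 10], who represent Lipschitz maps into $L^1$ by sets of finite perimeter.

- **The target may disagree with a cover's vote.** Lemma 1 of [Covers 14] bounds this event by the resolution of the cover. That allows a constant chance of being misled at every scale. Lemma 2 shows that for almost every target these chances are summable.

- **Noise sends the search down wrong branches.** We backtrack, as in [Feige, Raghavan, Peleg, Upfal 94]. However, queries deep in a wrong branch come from tiny sets, on which the target might imitate a wrong hypothesis. Wrong branches must therefore die out faster than these sets shrink. Lemma 1(iii) provides this at no cost in the leading constant.

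[^1]: For halfspaces, see [Balcan, Long 13] under log-concave data and [Chen, Hassani, Karbasi 17] with synthesized queries. [Canal, Bloch, Rozell 21] develop the analogy with feedback coding. The preprint arXiv:2612.49698 uses the star number to decide when labels match code lengths up to a constant, for every target and prior on finite pools. We fix one data distribution and prior, and let $\epsilon\to0$.

### 2.2 Preliminaries

Fix a chart $E$. Write $Q(w,s)=\{v:\|v-w\|\le s\}$ and $\rho(u,v)=\rho(h_u,h_v)$. A *frame* is a coordinate system on $\mathbb R^k$ given by an invertible rational matrix. Once a frame is chosen, coordinates, norms and cubes refer to it. A chart remains a chart in each of the countably many frames.

We may assume that $h_u(x)$ is defined for all $u\in\mathbb R^k$, is jointly measurable, equals $-1$ for $u$ outside a bounded set, and satisfies

$$\rho(u,v)\le L\|u-v\|\qquad(u,v\in\mathbb R^k)\tag{1}$$

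for some $L$. The added classifiers need not belong to $\mathcal H$.

To arrange this, let $F(u)=\mathbf 1(h_u=+1)\in L^1(\mathcal D)$. Whitney's construction extends any Banach-valued Lipschitz map from $E$ to $\mathbb R^k$, using convex combinations of its values [Johnson, Lindenstrauss, Schechtman 86]. Extend $F$ in this way and multiply by a Lipschitz cutoff, so that each $F(u)$ takes values in $[0,1]$.

The learner attaches an independent uniform $t\in(0,1)$ to each example. Put $h_u(x,t)=+1$ exactly when $F(u)(x)>t$, and absorb $t$ into $x$. Then $\rho(u,v)=\|F(u)-F(v)\|_{L^1}$, which gives (1). Finally, replace $h_u$ by $\limsup_j h_{u^{(j)}}$, where $u^{(j)}$ rounds $u$ to $2^{-j}\mathbb Z^k$. This is jointly measurable, and by Borel–Cantelli it changes each $h_u$ only on a null set.

#### 2.2.1 Notes on One-Dimensional Search

For an unknown $a\in\mathbb R$, a *comparison at $t$* returns $\operatorname{sign}(a-t)$, flipped with probability $p$. We use Horstein's median rule, followed by a short second stage as in [Ben-Or, Hassidim 08]. We add a rejection test.

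**Lemma 1.** *For every $\gamma\in(0,1)$ there are powers of two $M\ge\max(4,1/\gamma)$ and $\beta\le1$, and a randomized procedure* SEARCH *with the following properties. It makes at most $m\le(1+\gamma)\log_2(M)/C$ comparisons, all in $[-2,2]$. It either rejects or returns some $\hat a\in[-2,2]$. Moreover:*

*(i) For every $a$, it returns an $\hat a$ with $|\hat a-a|>1/M$ w.p. $\le\gamma$.*

*(ii) If $|a|\le1$, it rejects w.p. $\le\gamma$.*

*(iii) If $|a|>2$, it rejects w.p. $\ge1-\frac1{4M}$.*

*(iv) For every $a$, it makes a comparison within $\beta$ of $a$ w.p. $\le\gamma$.*

*Proof.* Let $n$ be large and set $M=2^{\lfloor Cn/(1+\gamma/2)\rfloor}$. Draw $\xi$ uniformly from $[0,1]$ and let $I=[\xi-2,\xi+1]$, so that $[-1,1]\subseteq I\subseteq[-2,2]$.

Start with the uniform density on $I$. For $n$ rounds, compare at the current median, then multiply the density by $2(1-p)$ on the indicated side and by $2p$ on the other. Reject unless each of the two answers occurred at least $n/2-n^{2/3}$ times.

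The comparison points cut $I$ into at most $n+1$ intervals. Locate $a$ among them by binary search, taking the majority of $\lceil\ln^2n\rceil$ repetitions of each comparison. Return a point of the interval found. For large $n$, the cost $m=n+\mathcal O(\log^3n)$ is as claimed.

Suppose first that $a$ is uniform on $I$. The maintained density is then the posterior, so the first $n$ answers are independent fair coins, and rejection has probability $o(1)$. W.p. $1-o(1)$ these rounds have at most $pn+n^{2/3}$ flips, and they have none if $p=0$. The final density at $a$ is then at least $2^{Cn-o(n)}$. This density is constant on the interval containing $a$, so that interval has length at most $2^{-Cn+o(n)}\le1/M$. The binary search finds it w.p. $1-o(1)$.

Now fix $a$. Its position relative to $I$ has density at most $1$, which is three times the uniform density on $I$. So the probability that $a\in I$ and the procedure rejects or errs by more than $1/M$ is still $o(1)$.

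If $a\notin I$, all noiseless answers agree, so avoiding rejection takes at least $n/2-n^{2/3}$ flips. This is impossible for $p=0$. Otherwise its probability is at most $(4p(1-p))^{n/2}2^{o(n)}=2^{-C'n+o(n)}$, where

$$C'\ln2=\sum_{j\ge1}\frac{(1-2p)^{2j}}{2j}\ \ge\ \sum_{j\ge1}\frac{(1-2p)^{2j}}{2j(2j-1)}=C\ln2.$$

For large $n$ this probability is at most $1/(4M)$, which completes (i)–(iii).

Each comparison point is $\xi$ plus one of at most $2^n$ constants. Choosing $2^{n+1}\beta\le\gamma$ gives (iv). ∎

### 2.3 Analysis: Votes of a Fine Cover

We regard the uniform measure on a cube as an infinitely fine cover, whose members vote on each example. The examples on which $h_u$ is outvoted by its neighbors are

$$\operatorname{Out}(u,s)=\{x: h_v(x)=h_u(x)\text{ for at most a quarter of }v\in Q(u,s)\}.$$

The resolution bound (1) gives $\mathcal D(\operatorname{Out}(u,s))=\mathcal O(s)$. We improve this by telescoping defects in the triangle inequality, as in coarse differentiation [Lee, Raghavendra 10; Cheeger, Kleiner, Naor 11].

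**Lemma 2.** *For almost every $u$, in every frame,*

$$\sum_{j\ge0}2^j\,\mathcal D(\operatorname{Out}(u,2^{-j}))<\infty.$$

*Proof.* Fix a frame, and let $y$ be uniform on $Q(0,1)$. If $x\in\operatorname{Out}(u,s)$, then w.p. $\ge1/2$ both $h_{u+sy}(x)$ and $h_{u-sy}(x)$ differ from $h_u(x)$. For fixed $y$, the mass of examples on which both differ is half the bracket below. Hence

$$\mathcal D(\operatorname{Out}(u,s))\le\mathbb E_y\big[\rho(u-sy,u)+\rho(u,u+sy)-\rho(u-sy,u+sy)\big].$$

Let $G(s)=\mathbb E_y\int\rho(u,u+sy)\,du$. The integrand vanishes unless $u$ or $u+sy$ lies in a fixed bounded set, so (1) gives $G(s)=\mathcal O(s)$. By translation invariance, the right side above integrates to $2G(s)-G(2s)$. Therefore

$$\int\sum_{j=0}^J2^j\,\mathcal D(\operatorname{Out}(u,2^{-j}))\,du\le2^{J+1}G(2^{-J})-G(2)=\mathcal O(1),$$

uniformly in $J$. Monotone convergence finishes the proof. ∎

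Next fix $\alpha\in(0,1)$. Let $\operatorname{Thr}_i(w,r,R)$ be the set of examples $x$ such that, for every $s\in[r,R]$,

$$h_v(x)=\operatorname{sign}(v_i-w_i)\quad\text{for all but at most an $\alpha$ fraction of }v\in Q(w,s).$$

Such an example looks like a threshold on coordinate $i$ at all these scales simultaneously. Recognizing it requires no labels.

We need three facts about a bounded measurable set $S\subset\mathbb R^k$ [Ambrosio, Fusco, Pallara 00, Ch. 3]. The set has *finite perimeter* if the distributional gradient of $\mathbf 1_S$ is a finite vector measure. We write that measure as $\nu P$, where $P$ is a positive measure and $\nu$ is a Euclidean unit vector field. Let $d_S(y,v)=|\mathbf 1_S(y+v)-\mathbf 1_S(y)|$.

- **(P1)** If $\liminf_n n\int d_S(y,e_i/n)\,dy<\infty$ for each $i$, then $S$ has finite perimeter. In that case $\int_U|\langle\nu,e_i\rangle|\,dP\le\liminf_n n\int_Ud_S(y,e_i/n)\,dy$ for every open $U$.

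- **(P2)** If $S$ has finite perimeter, $U'$ is compact, $U$ is open and $U'+[0,1]v\subset U$, then $\int_{U'}d_S(y,v)\,dy\le\int_U|\langle\nu,v\rangle|\,dP$.

- **(P3)** (De Giorgi.) If $S$ has finite perimeter, then for $P$-almost every $y$, as $s\to0$, the sets $(S-y)/s$ converge locally in measure to $\{v:\langle\nu(y),v\rangle>0\}$, and $P(Q(y,s))=\mathcal O(s^{k-1})$.

**Lemma 3.** *For almost every $u\in E$, there are a frame and constants $c,R_0>0$ such that*

$$\mathcal D(\operatorname{Thr}_i(w,r,R))\ge cr$$

*for all $i\le k$, all $0<r\le R\le R_0$, and all $w\in Q(u,3r)$.*

*Proof.* Let $S_x=\{v:h_v(x)=+1\}$. By (1), Fatou's lemma and (P1), almost every $S_x$ has finite perimeter. Write its gradient as $\nu_xP_x$, and put $\lambda(dx,dy)=\mathcal D(dx)P_x(dy)$.[^2] The same argument shows that the $y$-marginal of $\lambda$ is at most $kL$ times Lebesgue measure. So the image of $\lambda$ under $(x,y)\mapsto(y,\nu_x(y))$ has the form $dy\,\sigma_y(d\nu)$, for finite measures $\sigma_y$ on the sphere.

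*The normals span.* Take a rational $v$ with $\|v\|=1$, and let $f_v(y)=\int|\langle\nu,v\rangle|\,\sigma_y(d\nu)$. Integrating (P2) over $x$ gives

$$\int_{Q(u,r)}\rho(y,y+rv)\,dy\le r\int_{Q(u,3r)}f_v(y)\,dy.$$

Let $u$ be a density point of $E$ and a Lebesgue point of $f_v$. As $r\to0$, the left side is at least $(1-o(1))(2r)^kr/K$, while the right side is $r(6r)^k(f_v(u)+o(1))$. Thus $f_v(u)\ge3^{-k}/K$.

For almost every $u\in E$ this holds for all rational $v$ of norm one, and hence for all $v$ of norm one by continuity. So the support of $\sigma_u$ spans $\mathbb R^k$.

*Choosing the frame.* Put $\alpha'=\alpha/(2^k+1)$. For a frame $A$, an index $i$ and an integer $\ell\ge1$, let $\Gamma_{A,i,\ell}$ consist of the pairs $(x,y)$ such that, in frame $A$ and for all $s\le2/\ell$:

- (a) $h_v(x)=\operatorname{sign}(v_i-y_i)$ for all but at most an $\alpha'$ fraction of $v\in Q(y,s)$;
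- (b) $P_x(Q(y,s))\le\ell s^{k-1}$.

Let $g_{A,i,\ell}$ be the density of the $y$-marginal of $\lambda$ restricted to $\Gamma_{A,i,\ell}$. Let $U_{A,i}$ be the open set of unit normals whose halfspace differs from $\{v:(Av)_i>0\}$ on less than an $\alpha'$ fraction of the frame's cube $Q(0,1)$.

The sets $\Gamma_{A,i,\ell}$ increase with $\ell$. By (P3), their union contains $\lambda$-almost every pair with $\nu_x(y)\in U_{A,i}$. So for almost every $u$, and all $A$ and $i$,

$$\sup_\ell g_{A,i,\ell}(u)\ge\sigma_u(U_{A,i}).\tag{2}$$

Fix $u\in E$ satisfying (2) and the spanning property, and which is a Lebesgue point of all the countably many $g_{A,i,\ell}$. Choose independent $\nu_1,\dots,\nu_k$ in the support of $\sigma_u$. If the rows of a rational matrix $A$ are close enough to these vectors, then $A$ is invertible and $\nu_i\in U_{A,i}$ for each $i$. By (2), there is an $\ell$ with $g_{A,i,\ell}(u)>0$ for all $i$. We work in this frame.

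*Counting thresholds.* Since $u$ is a Lebesgue point, there is $c'>0$ such that, for all small $r$, all $i$ and all $w\in Q(u,3r)$,

$$\lambda\{(x,y)\in\Gamma_{A,i,\ell}:y\in Q(w,\alpha'r)\}\ge c'r^k.\tag{3}$$

Suppose $(x,y)$ belongs to the set in (3). By (b),

$$P_x(Q(w,\alpha'r))\le P_x(Q(y,r))\le\ell r^{k-1}.$$

For $s\in[r,1/\ell]$ we have $Q(w,s)\subseteq Q(y,2s)$, so the exceptions in (a) fill at most a $2^k\alpha'$ fraction of $Q(w,s)$. Moving the threshold from $y_i$ to $w_i$ affects at most a further $\alpha'$ fraction. Hence $x\in\operatorname{Thr}_i(w,r,1/\ell)$.

It follows from (3) that $c'r^k\le\ell r^{k-1}\,\mathcal D(\operatorname{Thr}_i(w,r,1/\ell))$. Decreasing $R$ only enlarges $\operatorname{Thr}_i(w,r,R)$, so the lemma holds with $c=c'/\ell$ and $R_0$ small enough. ∎

[^2]: These objects are measurable in $x$. For open $U$, the number $P_x(U)$ is a countable supremum of integrals of $\mathbf 1_{S_x}$ against test functions. The vector $\nu_x(y)$ is a limit of ratios of measures of balls.

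A threshold example reports correctly on the target unless the target is outvoted.

**Lemma 4.** *Let $x\in\operatorname{Thr}_i(w,r,R)$ and $|u_i-w_i|\ge s$. Suppose $Q(u,s)\subseteq Q(w,s')$ for some $s'\in[r,R]$ with $\alpha(s'/s)^k\le1/4$. Then $h_u(x)=\operatorname{sign}(u_i-w_i)$ or $x\in\operatorname{Out}(u,s)$.*

*Proof.* Almost every $v\in Q(u,s)$ has $\operatorname{sign}(v_i-w_i)=\operatorname{sign}(u_i-w_i)$. Those that vote differently on $x$ have volume at most $\alpha(2s')^k\le(2s)^k/4$. ∎

### 2.4 Analysis: Generalization Error

Fix $\gamma>0$ with $\tau:=3k\gamma\le1/8$. Take $M,\beta,m$ from Lemma 1, and set

$$\alpha=\frac14\left(\frac{\beta}{13M}\right)^k.$$

None of these depends on the chart or the frame.

---

**Algorithm 1** Bisection with Covers

**Given:** a chart and frame, a center $z_0$, a power of two $r_0\le1$, a constant $c>0$, and a number of steps $T$

**Define:** $r_j\leftarrow r_0M^{-j}$ and $R\leftarrow13r_0$

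**Initialize:** a stack holding $z_0$ at depth $0$

**Repeat** $T$ times:

1. Let $z$ be the top of the stack, $j$ its depth, and $r\leftarrow r_j$.
2. Test whether $\mathcal D(\operatorname{Thr}_i(z+tre_i,r,R))\ge cr$ for all $i\le k$ and $|t|\le2$.
3. If so, run SEARCH once for each $i$. To answer a comparison at $t$, draw fresh examples until one lies in $\operatorname{Thr}_i(z+tre_i,r,R)$, and query its label.
4. If the test passed and all $k$ runs returned estimates, push $z+r(\hat a_1,\dots,\hat a_k)$. Otherwise pop $z$, unless $j=0$.

**Return** the top of the stack.

---

Write $\Psi(u,r_0)=\sum_{j:\,2^{-j}\le r_0}2^j\,\mathcal D(\operatorname{Out}(u,2^{-j}))$. By Lemma 2, this tends to zero with $r_0$ for almost every $u$.

**Theorem 5.** *Let the target be $h_u$, where $u\in E$ and $\|u-z_0\|\le r_0$. Suppose that*

$$\mathcal D(\operatorname{Thr}_i(w,r_j,R))\ge cr_j\quad\text{for all $i$, $j$ and }w\in Q(u,3r_j).\tag{4}$$

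*Then Algorithm 1 makes at most $kmT$ queries. Except with probability at most $\frac{9km}{c}\Psi(u,r_0)+e^{-\tau^2T/2}$, its output $z$ satisfies*

$$\|z-u\|\le4r_0M^{-(1-3\tau)T}.$$

*Proof.* Each push creates a new *node*, a child of the node below it. A node with center $z$ and depth $j$ is *good* if $\|u-z\|\le r_j$. It is *near* if $\|u-z\|\le10r_j$, and *far* otherwise. The root is good.

Since $M\ge4$, all centers and comparison points in the subtree of a node lie within $2r_j/(1-1/M)<3r_j$ of its center. In particular, descendants of far nodes are far.

*Step 1: repairing labels.* We analyze a modified process. For the following queries, made at a point $w$ in coordinate $i$, it replaces $h_u(x)$ by $\operatorname{sign}(u_i-w_i)$ before the noise is applied. We say a *repair* occurs if this changes the label.

- At a near node of depth $j$, make the replacement whenever $|u_i-w_i|\ge\beta r_j$. Here $\|u-w\|\le12r_j$, so Lemma 4 applies with $s=\beta r_j$ and $s'=13r_j$. The example is drawn from a set of mass at least $cr_j$. So, given the past, a repair has probability at most
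$$\frac{\mathcal D(\operatorname{Out}(u,\beta r_j))}{cr_j}.\tag{5}$$

- At a far node, let $z'$ be the first far node on the stack, and let $J\ge1$ be its depth. Let $i$ be the least coordinate with $|u_i-z_i'|>10r_J$, and make the replacement for all queries in this coordinate. The parent of $z'$ is near, so $\|u-z'\|\le12Mr_J$. Every comparison point in the subtree of $z'$ therefore has $|u_i-w_i|>7r_J$ and $Q(u,r_J)\subseteq Q(w,13Mr_J)$. As $13Mr_J\le R$, Lemma 4 applies. At depth $J+t$, a repair has conditional probability at most
$$M^t\,\frac{\mathcal D(\operatorname{Out}(u,r_J))}{cr_J}.\tag{6}$$

The true and modified processes coincide until the first repair. From now on we consider the modified process, continued forever.

*Step 2: drift.* At a near node $z$ of depth $j$, the run in coordinate $i$ agrees with an ideal run of SEARCH on $a=(u_i-z_i)/r_j$, except on the event in Lemma 1(iv). So by Lemma 1(i), a near node pushes a child that is not good w.p. $\le2k\gamma$.

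A good node passes the test by (4). Using Lemma 1(ii) as well, it pushes a good child w.p. $\ge1-\tau$.

At a far node, the run in the chosen coordinate is an ideal run with $|a|>7$. By Lemma 1(iii), the node pushes a child w.p. $\le1/(4M)\le\tau$.

Let $\Phi$ be the number of good nodes on the stack minus the number of other nodes. Pushing a good node raises $\Phi$ by one, and so does popping a node that is not good. Thus, given the past, each step raises $\Phi$ by one w.p. $\ge1-\tau$, and otherwise lowers it by at most one. So $\Phi$ dominates a simple random walk with up-probability $1-\tau$.

By Hoeffding's inequality, after $T$ steps we have $\Phi\ge1+(1-3\tau)T$ w.p. $\ge1-e^{-\tau^2T/2}$. The stack then holds a good node at some depth $j\ge(1-3\tau)T$, and its top is within $4r_j$ of $u$.

*Step 3: counting visits.* A node is *visited* at each step that begins with it on top. From any time on, $\Phi$ stays strictly above its current value forever w.p. $\ge1-2\tau\ge1/2$. All visits to one node have the same value of $\Phi$. So each visit is that node's last w.p. $\ge1/2$, and a node, once created, has at most two visits in expectation.

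If the visited node is good and $\Phi$ stays above its current value, then the node is also never popped. In that case its depth is never visited again. So the good nodes of any one depth receive at most two visits in total, in expectation.

Let $n_j$ be the expected number of visits at depth $j$. Counting good nodes and other nodes separately gives $n_0\le2$ and $n_{j+1}\le2+2\tau n_j$. Hence $n_j\le3$ for all $j$.

Let $n_{J,t}$ be the expected number of visits at depth $J+t$ for which the first far node on the stack has depth $J$. Then $n_{J,0}\le3$ and $n_{J,t+1}\le2n_{J,t}/(4M)$. Hence $n_{J,t}\le3(2M)^{-t}$.

*Step 4: counting repairs.* Each visit makes at most $km$ queries. By (5) and (6), the expected number of repairs is at most

$$\frac{3km}{c}\left(\sum_{j\ge0}\frac{\mathcal D(\operatorname{Out}(u,\beta r_j))}{r_j}+\sum_{J\ge1}\frac{\mathcal D(\operatorname{Out}(u,r_J))}{r_J}\sum_{t\ge0}2^{-t}\right)\le\frac{9km}{c}\Psi(u,r_0).$$

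This bounds the probability that the two processes ever differ. ∎

### 2.5 Analysis: Label Complexity

It remains to find a suitable chart, frame and starting cube. This takes a number of labels that does not depend on $\epsilon$.

**Theorem 6.** *Let $\pi$ be $k$-rectifiable, and fix $p\in[0,1/2)$ and $\delta\in(0,1)$. As $\epsilon\to0$,*

$$\Lambda(\epsilon,\delta)=(1+o(1))\frac{\log_2\mathcal N_\delta(\epsilon)}{1-H_2(p)}=(1+o(1))\frac{k\log_2(1/\epsilon)}{1-H_2(p)}.$$

*The upper bound is attained by a learner whose output lies in $\mathcal H$. The lower bound holds even for arbitrary yes/no questions about $h^*$, answered with the same noise.*

*Proof.* *Upper bound.* Fix $\gamma$ as in Section 2.4. A *configuration* consists of one of the given charts, a frame, a rational $c>0$, a power of two $r_0\le1$, and a rational center $z_0$. It *serves* $h_u$ if the hypotheses of Theorem 5 hold and $9km\Psi(u,r_0)/c\le\delta/4$.

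There are countably many configurations, and $\pi$-almost every hypothesis is served by one. Indeed, take the frame and $c$ from Lemma 3, then take $r_0$ small enough for Lemmas 2 and 3, and finally choose $z_0$.

Assign each hypothesis to the first configuration that serves it. By inner regularity, there are finitely many disjoint compact sets $V_1,V_2,\ldots\subseteq\mathcal H$, of total prior mass at least $1-\delta/4$, each served by a single configuration. Their pairwise distances are at least some $\Delta>0$.

Take a finite $\Delta/2$-cover of each of these sets. If $h^*\in V_l$, the cover of $V_l$ has a member with error at most $p+(1-2p)\Delta/2$. All members of the other covers have error at least $p+(1-2p)\Delta$. So minimizing empirical error over the covers identifies $l$ w.p. $\ge1-\delta/4$, from a number of random labeled examples that is independent of $\epsilon$.

Run Algorithm 1 with the corresponding configuration. Return $h_{\hat u}$, where $\hat u$ is a point of $E$ nearest to the algorithm's output. This projection at most doubles the parameter error. By Theorem 5, it suffices to take

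$$T=\frac{\log_2(1/\epsilon)}{(1-3\tau)\log_2M}+\mathcal O(1).$$

The total failure probability is at most $3\delta/4+o(1)$. The number of labels is at most

$$kmT+\mathcal O(1)\le\frac{1+\gamma}{1-9k\gamma}\cdot\frac{k\log_2(1/\epsilon)}{C}+\mathcal O(1).$$

Since $\gamma$ can be arbitrarily small, the upper bound follows.

*Covering numbers.* Fix $0<\delta'<\min(\delta,1-\delta)$. Keep finitely many charts, and only the parts where the prior density is below a large constant. This gives a set $V$ with $\pi(V)\ge1-\delta'$ such that

$$\mathcal N(\epsilon,V)=\mathcal O(\epsilon^{-k}),\qquad\sup_g\pi(V\cap B(g,\epsilon))=\mathcal O(\epsilon^k).\tag{7}$$

The supremum is over all classifiers $g$. The second bound holds because the preimage of such a ball in a chart has diameter at most $2K\epsilon$. Every set of prior mass at least $1-\delta$ meets $V$ in mass at least $1-\delta-\delta'>0$. Thus $\mathcal N_\delta(\epsilon)=\Theta(\epsilon^{-k})$.

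*Lower bound.* This is the usual strong converse for channel coding. Let $n=\lfloor(1-\gamma)k\log_2(1/\epsilon)/C\rfloor$, and pad the learner so that it asks exactly $n$ questions. Condition on the unlabeled stream and the learner's randomness, which are independent of the target and the noise. Each of the $2^n$ answer strings now determines an output.

A target and an answer string together determine the pattern of flips. Patterns with fewer than $pn-n^{2/3}$ flips have total probability $o(1)$. Every other pattern has probability at most $2^{-nH_2(p)+o(n)}$. Summing over answer strings and using (7), the success probability is at most

$$\delta'+o(1)+2^{n-nH_2(p)+o(n)}\,\mathcal O(\epsilon^k)=\delta'+o(1).$$

This is less than $1-\delta$ for small $\epsilon$. ∎

Every query of this learner is sampled from a set of mass $\Omega(\epsilon^{1/(1-3\tau)})$. So for any fixed $\zeta>0$, taking $\gamma$ small enough has two further consequences. The learner draws only $\mathcal O(\epsilon^{-1-\zeta})$ examples from the stream in expectation. Its guarantee also survives if the labels, before flipping, differ from $h^*$ on an arbitrary set of mass $\epsilon^{1+\zeta}$, because w.p. $1-o(1)$ no query falls in that set.

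The proof gives no rate for the $o(1)$ term in Theorem 6. It also does not cover noise whose rate depends on $x$.

## 3 Comparing with the Disagreement Coefficient

A finite disagreement coefficient is neither necessary nor sufficient for the conclusion of Theorem 6.

### 3.1 A Rectifiable Class with Infinite Coefficient

**Proposition 7.** *For each $k\ge2$, there is a class forming a single chart on $[0,1]^k$ such that, for at least 99% of uniformly random targets,*

$$\mathcal D(DIS(B(h^*,r)))\ge\frac1{k+1}\quad\text{for every }r>0.$$

*Proof.* Let $\mathcal D$ be uniform on $k+1$ copies $X_0,\dots,X_k$ of $[0,1]$. On $X_i$ for $i\ge1$, let $h_u$ be the threshold at $u_i$.

To define $h_u$ on $X_0$, enumerate the rational open boxes in $(0,1)^k$. Whenever a box is not covered by the finitely many closed cubes chosen so far, place $n$ disjoint closed cubes of half-side $1/n$ in its uncovered part. Assign to them the $n$ intervals of length $1/n$ that partition $X_0$. Since $k\ge2$, the cubes fit for large $n$, and their volume $n(2/n)^k$ is arbitrarily small. Choose the values of $n$ so that all cubes together have volume at most $0.01$.

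If $u$ lies in a chosen cube $Q$, let $h_u$ be positive on the initial segment of $Q$'s interval of length $\operatorname{dist}(u,\partial Q)$. Let $h_u$ be negative on the rest of $X_0$, and on all of $X_0$ if $u$ lies in no cube. This part of $h_u$ is Lipschitz in $u$, and the thresholds supply the lower bound required of a chart.

If $u\in(0,1)^k$ lies in no cube, then every rational box around $u$ received a family of cubes. The hypotheses at their centers together disagree with $h_u$ on all of $X_0$. ∎

For these targets the disagreement region does not shrink to zero. Theorem 6 nevertheless shows that $(k+o(1))\log_2(1/\epsilon)$ noiseless labels suffice.

### 3.2 Covering Numbers without Rectifiability

Fix $b\ge2$ and let $q=b^{-1/k}$. Hypotheses are indexed by sequences $\omega\in\{1,\dots,b\}^{\mathbb N}$, with the uniform product prior. The examples are pairs $(j,a)$, with probability $(1-q)q^{j-1}/b$. Put $h_\omega(j,a)=+1$ exactly when $\omega_j=a$.

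**Proposition 8.** *This class has finite disagreement coefficient and $\mathcal N_\delta(\epsilon)=\Theta(\epsilon^{-k})$. It also has $\mathcal N(\epsilon,B(h,r))=\Theta((r/\epsilon)^k)$ for all $h$ and $\epsilon\le r\le1$. However, for fixed $\delta\in(0,1)$:*

*(i) If $p=0$, then $\Lambda(\epsilon,\delta)\ge\left(\frac{b/e-1}{\log_2b}-o(1)\right)\log_2\mathcal N_\delta(\epsilon)$.*

*(ii) If $p>0$, then $\Lambda(\epsilon,\delta)=\Omega\left(\log\frac1\epsilon\,\log\log\frac1\epsilon\right)$.*

*Proof.* Sequences that first differ at digit $j$ are at distance $\Theta(q^j)$. So a ball of radius $r$ lies between two cylinders of depth $k\log_b(1/r)\pm\mathcal O(1)$. It has prior mass $\Theta(r^k)$ and disagreement mass $\mathcal O(r)$, and the claims about covers follow.

An output within $\epsilon$ of the target determines its first $J=k\log_b(1/\epsilon)-\mathcal O(1)$ digits. Reveal the later digits for free, and consider a learner making $n$ queries.

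(i) Fix the later digits, the stream and the learner's randomness. We may assume the learner stops querying a digit once it gets a positive answer for it. At a cost of at most $J$ more queries, let it finish by checking its guess for every unconfirmed digit. A successful run has exactly $J$ positive answers, and their positions in the run determine the digits. So the success probability is at most

$$\binom{n+J}{J}b^{-J}\le\left(\frac{e(n+J)}{bJ}\right)^J.$$

Hence $n\ge(b/e-1-o(1))J$.

(ii) Given the transcript, the digits are independent. Put $\kappa=p/(1-p)$. After $t$ queries on a digit, the posterior probabilities of any two of its values are within a factor $\kappa^{-t}$. So no value has probability above $1/(1+\kappa^t)$. At least $J/2$ digits have $t\le2n/J$, so the success probability is at most $(1+\kappa^{2n/J})^{-J/2}$. Keeping this at least $1-\delta$ requires $n=\Omega(J\log J)$. ∎

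Thus bounded local covering numbers and a finite disagreement coefficient can leave an unbounded gap between noisy labels and log covering numbers. For rectifiable priors, Theorem 6 shows that their ratio tends to $1/(1-H_2(p))$.
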